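# Approximating Weighted Nash Social Welfare with Repeated Additive Valuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the configuration LP for weighted Nash Social Welfare with additive valuations loses a constant per *distinct valuation*, rather than per agent. Let $\omega$ be the sum, over the $k$ distinct valuations, of the largest weight of an agent with that valuation. We give a deterministic $(1+O(\omega))$-approximation relative to the LP, in polynomial time for every $k$. For $n$ agents of equal weight the ratio is $1+O(k/n)$. This order is tight for the LP. Unless P = NP, it is also tight for polynomial-time algorithms, even if $k\le n^\alpha$ for a fixed $\alpha>0$. For fixed $k$ and $\epsilon$ we obtain the ratio $e^{\epsilon w_{\max}}$, where $w_{\max}$ is the largest weight. With equal weights, this is an approximation scheme for the Nash product itself.

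The algorithm repeatedly redistributes fractional items among agents with the same valuation, and then applies Shmoys–Tardos rounding. Optimality of the LP solution makes the loss of each redistribution second order, so the losses form a convergent series.

## 1 Introduction

An instance of the weighted Nash Social Welfare problem with additive valuations has a set $\mathcal A$ of $n$ agents and a set $\mathcal G$ of $m$ indivisible items. The agents have rational weights $w_i>0$ that sum to $1$, and rational values $v_{ij}\ge0$ for the items. Write $v_i(S)=\sum_{j\in S}v_{ij}$. We seek a partition $(S_i)_{i\in\mathcal A}$ of the items that maximizes
$$\prod_{i\in\mathcal A}v_i(S_i)^{w_i}.$$
The instance is *unweighted* if all weights are $1/n$. The objective is then the $n$-th root of the *Nash product* $\prod_i v_i(S_i)$.

This objective is a standard compromise between fairness and efficiency. Lee [Lee17] proved that maximizing it is APX-hard, even without weights.

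For the unweighted problem, Cole and Gkatzelis [CG15] found the first constant approximation. Barman, Krishnamurthy and Vaish [BKV18a] reached $e^{1/e}+\epsilon$, and Viswanathan [Vis26] recently went below $e^{1/e}$. For general weights, Feng and Li [FL25] obtained $e^{1/e}+\epsilon$ by rounding a configuration LP. Bei, Feng, Hu, Li and Zhang [BFHLZ25] showed that the integrality gap of this LP is exactly $e^{1/e}$. Feng, Hu and Li [FHL26] achieved the same ratio with a compact convex program.

More is known when agents share valuations. For one common valuation and equal weights, there is a greedy $1.061$-approximation [BKV18b], a PTAS due to Nguyen and Rothe [NR14], and a scheme of Inoue and Kobayashi [IK22] whose additive error is $\epsilon$ times the largest item value. Garg, Husić, Murhekar and Végh [GHMV21] gave a PTAS for one valuation and arbitrary weights. Nguyen, Elbassioni and Rothe gave a PTAS for equal weights and a fixed number of valuations; see [NE26, Theorem 9 and Remark 2]. There is no FPTAS unless P = NP, even for one valuation [NE26].

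The analysis in [FL25] charges a loss of $1/e$ to the logarithmic value of every agent. It does so by creating many copies of the agent and of the items, which makes that agent's part of the LP solution integral. This suggests a question. *If the input already contains many agents with the same valuation, must each of them pay, or is it enough to pay once for the valuation?* The items may all be different, so there is no evident reason for the LP to be nearly integral.

### 1.1 Our Results and Techniques

A *type* is a maximal set of agents with the same valuation. Their weights may differ. Let $k$ be the number of types, and define
$$\omega=\sum_{\text{types }P}\ \max_{i\in P}w_i .$$
Then $1/n\le\omega\le1$, and $\omega=k/n$ in the unweighted case. Let $\mathrm{lp}$ be the value of the configuration LP, which bounds the logarithm of the optimum from above.

**Theorem 1.** *There is an absolute constant $C$ and a deterministic polynomial-time algorithm that, for additive valuations, finds an allocation with weighted Nash Social Welfare at least $e^{\mathrm{lp}-C\omega}$.*

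In the unweighted case, the ratio tends to $1$ whenever $k=o(n)$, and the Nash product is approximated within $e^{O(k)}$ instead of $e^{O(n)}$. To our knowledge, a ratio of $1+O(1/n)$ is new even for identical agents. Our constant $C$ is large, so the ratio of [FL25] remains better when $\omega$ is not small.

The compact program of [FHL26] does not have this property. With $n$ identical agents of equal weight and $3n/2$ unit items, it gives the bound $3/2$, while the optimum is $\sqrt2$.

For a fixed number of types, the constant in the approximation ratio can be made arbitrarily small. Let $w_{\max}=\max_i w_i$.

**Theorem 2.** *For every fixed $k$ and $\epsilon>0$, there is a deterministic polynomial-time $e^{\epsilon w_{\max}}$-approximation for instances with at most $k$ distinct additive valuations. In particular, in the unweighted case the Nash product admits a PTAS for every fixed $k$.*

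For equal weights, this improves the ratio $1+\epsilon$ of the earlier schemes to $1+\epsilon/n$. The next theorem shows that the order $k/n$ in Theorem 1 is the right one.

**Theorem 3.** *There is a constant $c>0$ such that the following hold for unweighted additive instances.*

*(a) For all $n\ge3$ and $1\le k\le n$, some instance with $n$ agents and at most $k$ types has optimum at most $e^{\mathrm{lp}-ck/n}$.*

*(b) For every fixed $\alpha>0$, it is NP-hard to achieve the ratio $e^{ck/n}$ on all instances with $k\le n^\alpha$ types.*

For identical agents of equal weight, Theorem 1 says that the configuration LP for $\sum_i\ln v(S_i)$ has a constant additive gap. The best published upper bound for the analogous gap in bin packing is logarithmic [HR17], and a recent preprint shows that this gap is unbounded [Ope26].

Our outer loop comes from the bin packing algorithm of Karmarkar and Karp [KK82]: group similar items, move to a vertex solution, and remove its integral part. Grouping items with precision $\delta$ ordinarily costs about $\delta$ per agent. About $1/\delta$ agents remain in the round that uses this precision, so every round costs a constant or more, and there are logarithmically many rounds.

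We instead group an item by both its value and the marginal utility of the bundle that contains it. Averaging within a group then costs $O(\delta^2)$ per agent, because the first-order terms cancel. Such a grouping could have $\delta^{-2}$ groups, which would cancel the gain. The main observation is that in an optimal LP solution, marginal utility is almost monotone in item value. Hence only $O(\delta^{-1}\log\delta^{-1})$ groups are nonempty. A round then costs $O(\delta\log\delta^{-1})$, which is summable over $\delta=2^{-t}$. The lemma of [FL25] handles the few agents left at the end.

## 2 $e^{O(\omega)}$-Approximation Using Configuration LP

A bipartite matching computation decides whether the optimum is positive, and we assume that it is. In particular, $m\ge n$. Section 2.1 sets up the LP, Section 2.2 describes the rounding, and Section 2.3 analyzes it. All constants hidden in $O(\cdot)$ are absolute.

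We use an integer $T\ge3+\log_2n$ and the precision $\eta=16^{-T}/(100m)$. For Theorem 1 we take $T=3+\lceil\log_2n\rceil$.

### 2.1 The Configuration LP

The LP of [FL25] has a variable $y_{i,S}\ge0$ for each agent $i$ and each set $S$ with $v_i(S)>0$. Identifying $S$ with its indicator vector, it reads
$$\max\ \sum_{i,S}w_i\,y_{i,S}\ln v_i(S)\quad\text{s.t.}\quad \sum_{i,S}S_j\,y_{i,S}\le1\ \ \forall j\in\mathcal G,\qquad \sum_Sy_{i,S}=1\ \ \forall i\in\mathcal A. \tag{Conf-LP}$$

We change it in two ways. First, $S$ ranges over *bundles*: nonempty multisets of at most $m$ items, each of positive value to $i$. This lets us exchange items freely between bundles.

Second, we perturb the objective so that the LP can be solved exactly. If $h$ is the largest item value in $S$, round every value in $S$ down to a multiple of $\eta h/(4m)$, and call the sum $\bar v_i(S)$. Replace $\ln v_i(S)$ by a rational number $f_i(S)$ that depends only on $\bar v_i(S)$ and is within $\eta/2$ of its logarithm. Then $|f_i(S)-\ln v_i(S)|\le\eta$. We call the result the *bundle LP*. Its value is at least $\mathrm{lp}-\eta$.

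**Lemma 4.** *An optimal solution of the bundle LP with polynomial support can be found in time polynomial in the input size and $1/\eta$.*

*Proof.* The dual constraints are $\sum_jS_j\alpha_j+\beta_i\ge w_if_i(S)$ and $\alpha\ge0$. Fix $i$, the most valuable item of $S$, and one of the $O(m^2/\eta)$ possible values of $\bar v_i(S)$. A dynamic program over cardinality and rounded value minimizes $\sum_jS_j\alpha_j$ among these bundles. This gives an exact separation oracle, so the ellipsoid method applies [GLS88]. ∎

Let $y$ be such a solution. We split a type with largest weight $w^*$ into *classes*. Class $r=0,1,\dots$ contains the agents with weights in $(W/2,W]$, where $W=2^{-r}w^*$. The numbers $W$ of all classes sum to at most $2\omega$.

Within a class, we write $v$ and $f$ for the common functions and put $u_i=w_i/W\in(1/2,1]$. We may rescale $v$ and shift $f$ accordingly, since this changes the value of all solutions by the same amount.

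A *piece* is a pair $p=(i,S)$ with $y_{i,S}>0$. It has bundle $S_p=S$, *mass* $y_p=y_{i,S}$ and weight $u_p=u_i$. We also put $f_p=f(S)$, and define its *load* and *slope* by
$$L_p=v(S),\qquad \lambda_p=u_p/L_p .$$

Order the agents of each class by nondecreasing weight. List the bundles used by the class by nondecreasing $f$, and give each agent in turn the next unit of mass. By the rearrangement inequality, $y$ remains optimal. Any two pieces $p,q$ of a class now have the following properties.

**(P1)** If the agent of $p$ precedes the agent of $q$, then $L_p\le e^{2\eta}L_q$.

**(P2)** If $S$ and $S'$ are bundles with $S+S'=S_p+S_q$, then
$$u_p\ln v(S)+u_q\ln v(S')\le u_p\ln L_p+u_q\ln L_q+4\eta .$$

Property (P1) follows from $f_p\le f_q$. If (P2) failed, shifting a little mass from $S_p,S_q$ to $S,S'$ would improve $y$.

### 2.2 The Rounding Algorithm

A *share* for a valuation $v$ is a rational vector $x\in\mathbb R_{\ge0}^{\mathcal G}$. Its value is $v(x)=\sum_jv_jx_j$. Following Shmoys and Tardos [ST93], order the items by nonincreasing value and cut $x$ into consecutive *groups* of mass $1$, the last of which may be lighter. A *rounding* of $x$ is a random multiset $R$ that takes at most one item from each group, choosing each item with probability equal to its mass in that group. The choices may be correlated. All probabilities in this paper are rational.

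Suppose a family of shares uses each item to an extent of at most $1$. Their groups then form a fractional matching with the items. Decomposing it into polynomially many matchings rounds all the shares at once, into disjoint sets.

We need the key lemma of Feng and Li. They state it for sets, and we recall why their proof also covers multisets.

**Lemma 5** ([FL25]). *Let $X$ be a finitely supported random multiset of positive value, and let $R$ be a rounding of $x=\mathbb E[X]$. Then $\mathbb E\ln v(R)\ge\mathbb E\ln v(X)-1/e$.*

*Proof.* Let $\Delta$ be a common denominator of all probabilities. The laws of $X$ and $R$ describe two allocations of $\Delta x_j$ copies of each item $j$ to $\Delta$ identical agents. The second is envy-free up to one item (EF1): after an outcome of $R$ loses its first item, any other outcome beats it group by group. For identical additive valuations and equal weights, every EF1 allocation is $e^{1/e}$-approximate [BKV18a]. ∎

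Our main tool applies to pieces with loads in $[1,32]$. At *level* $t$, put $\delta=2^{-t}$. The *buckets* of this level are the intervals
$$\big[\,2^h(1+r\delta),\ 2^h(1+(r+1)\delta)\,\big),\qquad -t\le h\le5,\quad 0\le r<2^t, \tag{1}$$
for integers $h$ and $r$. These $(t+6)2^t$ intervals partition $[\delta,64)$. The width of a bucket is at least $\delta^2$, and at most $\delta$ times any value in it. Values below $\delta$ are *small*. The *weight intervals* of the level are the intervals $[r\delta,(r+1)\delta)$ that meet $(1/2,1]$.

For an interval $I$ of values and an interval $U$ of weights, define the following sets, where $p$ ranges over the pieces under consideration:
$$J(I)=\{\lambda_p+3v_j:\ j\in S_p,\ v_j\in I\},\qquad \Lambda(U)=\{L_p:\ u_p\in U\}.$$
Let $\operatorname{osc}$ denote the maximum of a set minus its minimum, with $\operatorname{osc}\emptyset=0$. Summing over the buckets and weight intervals of level $t$, put
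$$V_t=\sum_I\operatorname{osc}J(I)+\sum_U\operatorname{osc}\Lambda(U).$$

A coloring of the pieces is *$\tau$-homogeneous* if any two pieces of one color have the same number of items in every level-$\tau$ bucket, and their weights and their loads differ by at most $30\cdot2^{-\tau}$. Only Theorem 2 needs more than one color.

**Lemma 6.** *Let $\tau$ be an integer with $3\le\tau\le T-\log_2n$. Take $N$ agents of one class whose pieces all have loads in $[1,32]$. Suppose these pieces are colored so that every color has integer total mass, and that either $\tau=3$ or the coloring is $\tau$-homogeneous. Then we can split $\sum_py_pS_p$ into $N$ shares, in time polynomial in the input size and $2^T$, with the following property.*

*Take any roundings of the shares and give them to the $N$ agents, with more valuable outcomes going to heavier agents. If agent $i$ receives $R_i$, then*
$$\mathbb E\sum_iu_i\ln v(R_i)\ \ge\ \sum_py_pu_pf_p-O\Big(\sum_{t=\tau}^T(t+V_t)\,2^{-t}\Big).$$

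The proof is deferred to Section 3.

We can now state the algorithm. In each class, rescale $v$ so that the smallest load of a piece is $1$, and form shares as follows.

- An agent is *low* if all its pieces have load at most $32$. Apply Lemma 6 to the low agents, with one color and $\tau=3$.
- An agent is *high* if it is not low and all its pieces have load above $8$. Keep only one most valuable item in each of its bundles, and let its share be the mean of these singletons.
- Any other agent $i$ gets the share $\sum_Sy_{i,S}S$. Such an agent has a load of at most $8$ and a load above $32$. By (P1), each class has at most one such agent.

Round the shares of all classes together, and hand out the sets of the low agents as in Lemma 6. Assign leftover items arbitrarily. Finally, evaluate the logarithmic objective to within $\eta$ for every matching in the decomposition, and return the best allocation found.

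### 2.3 The Analysis

Fix a class. We use the inequality $\ln(1+\xi)\ge\xi-\xi^2$, valid for $\xi\ge-1/2$.

**Lemma 7.** *Keeping only one item in each bundle of the high agents decreases $\sum_py_pu_p\ln L_p$ by at most $1$.*

*Proof.* Suppose we transfer value $d\le L/2$ from a piece of load $L>8$ to a piece of load $1$. Since weights lie in $(1/2,1]$, the gain is at least
$$g(d)=\tfrac12\ln(1+d)-\frac{3d}{2L}. \tag{2}$$
The function $g$ is concave. It satisfies $g(0)=0$ and $g(L/2)\ge\frac12\ln5-\frac34>\frac1{20}$. Moreover, $g(16\eta)\ge8\eta-128\eta^2-3\eta>4\eta$. Hence $g>4\eta$ on $[16\eta,L/2]$.

A piece of load $1$ either has fewer than $m$ items or contains an item of value at most $1/m$. So it can accept any item $j$ while giving back value at most $1/m$. Let $j$ be an item that we discard from a piece of load $L>8$. Then $v_j\le L/2$, and (P2) gives $v_j\le1/m+16\eta\le2/m$.

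The item that we keep therefore has value at least $6$, and $\ln L_p$ drops by at most $|S_p|/(3m)$. The LP constraints give $\sum_py_p|S_p|\le m$, which proves the lemma. ∎

Next we record an elementary bound. Let $J_1,\dots,J_r$ be finite sets of reals and let $\gamma\ge0$. Suppose $a\le a'+\gamma$ whenever $a\in J_h$, $a'\in J_{h'}$ and $h'\ge h+2$. Telescoping separately over the nonempty sets of odd and of even index gives
$$\sum_h\operatorname{osc}J_h\le2\operatorname{osc}\Big(\bigcup_hJ_h\Big)+r\gamma. \tag{3}$$

**Lemma 8.** *The pieces of the low agents satisfy $V_t=O(1)$ for all $3\le t\le T$.*

*Proof.* Let $j\in S_p$ and $j'\in S_q$, and suppose $d=v_{j'}-v_j\ge2\sqrt\eta$. We claim that
$$\lambda_p+3v_j\le\lambda_q+3v_{j'}. \tag{4}$$
This is clear if $d>1/2$, because slopes lie in $(0,1]$. Otherwise, exchange $j$ and $j'$. By (P2),
$$d^2\ge4\eta\ge u_p\ln\Big(1+\frac d{L_p}\Big)+u_q\ln\Big(1-\frac d{L_q}\Big)\ge(\lambda_p-\lambda_q)d-2d^2,$$
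which is (4).

Nonadjacent buckets are at distance at least $4^{-T}\ge2\sqrt\eta$, and all sets $J(I)$ lie in $[0,97]$. So (3), with $\gamma=0$, gives $\sum_I\operatorname{osc}J(I)=O(1)$. By (P1), the sets $\Lambda(U)$ satisfy the hypothesis of (3) with $\gamma=100\eta$. There are at most $2^t$ of them, so their oscillations also sum to $O(1)$. ∎

By Lemmas 6 and 8, the low agents together lose $O(\sum_tt2^{-t})=O(1)$. The high agents together lose at most $1$, because a rounding of a share of mass $1$ has exactly the prescribed distribution. The remaining agent, if there is one, loses at most $1/e$ by Lemma 5. Passing between $f_p$ and $\ln L_p$ costs at most $n\eta\le1$. Thus every class satisfies
$$\mathbb E\sum_iu_i\ln v(R_i)\ge\sum_py_pu_pf_p-O(1). \tag{5}$$

Multiply (5) by $W$ and sum over the classes. The expected logarithm of the weighted Nash Social Welfare is at least $\mathrm{lp}-\eta-O(\omega)$. Some matching in the decomposition attains this bound, and our choice is within $2\eta$ of the best one. Since $\eta\le1/n\le\omega$, Theorem 1 follows.

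## 3 Redistributing Items within a Class: Proof of Lemma 6

For each piece $p$, we maintain a mass $z_p$, a vector $a^p\in\mathbb R_{\ge0}^{\mathcal G}$, and a probability vector $b^p$ on the $N$ agents. Initially $z_p=y_p$, $a^p=S_p$, and $b^p$ is concentrated on the agent of $p$. We write $u(b)=\sum_ib_iu_i$. The numbers $u_p,L_p,\lambda_p,f_p$ never change.

Each copy of an item in $S_p$ is a *slot* of $p$, and the *size* of the slot is the value of that item. A slot carries a probability vector on $\mathcal G$, initially concentrated on its own item. The vector $a^p$ is always the sum of the vectors of the slots of $p$ and a *reserve* $s^p$, which is initially zero.

We measure a piece by a linearization of its contribution to the objective:
$$\Phi_p(u,L)=uf_p+\lambda_p(L-L_p),\qquad \phi_p=\Phi_p\big(u(b^p),v(a^p)\big).$$
Initially $\phi_p=u_pf_p$. Let $\delta=2^{-t}$ with $t\le T$, so that $\eta\le\delta^2$. If $u\in[0,1]$ and $L\ge1/2$ are within $O(\delta)$ of $u_p$ and $L_p$, then Taylor's theorem gives
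$$u\ln L=\Phi_p(u,L)\pm O(\delta^2). \tag{6}$$

At level $t$, two slots belong to the same *cell* if their sizes lie in the same bucket and their pieces have the same $\lfloor\lambda_p/\delta\rfloor$. Two pieces belong to the same *block* if they have the same $\lfloor u_p/\delta\rfloor$ and the same $\lfloor L_p/\delta\rfloor$. The mass of a cell or block is the sum of $z_p$ over its slots or pieces.

Let $K_t$ be two plus the number of cells and blocks of level $t$. A bucket $I$ of width $|I|$ contributes at most $(\operatorname{osc}J(I)+3|I|)/\delta+2$ cells. A weight interval $U$ contributes at most $\operatorname{osc}\Lambda(U)/\delta+2$ blocks. Hence
$$K_t=O\big((t+V_t)2^t\big). \tag{7}$$

**The procedure.** For $t=T,T-1,\dots,\tau$, discard the pieces of mass zero and perform three steps.

1. *Average.* Remove every slot whose size is small at level $t$, adding its vector to the reserve of its piece. In each cell, replace all slot vectors by their $z$-weighted mean. In each block, do the same with the vectors $b^p$. Replace each reserve $s^p$ by the multiple of $\sum_qz_qs^q$ that has value $v(s^p)$.
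2. *Sparsify.* Consider the nonnegative vectors that agree with $z$ on the mass of every cell, block and color, and on the two sums $\sum_pz_pv(s^p)$ and $\sum_pz_p\phi_p$. Replace $z$ by a vertex of this polytope.
3. *Retire.* For each $p$, output $\lfloor z_p\rfloor$ copies of the pair $(a^p,b^p)$, and subtract $\lfloor z_p\rfloor$ from $z_p$.

The mass of every color remains an integer. After the last round, for each color of remaining mass $r>0$, output $r$ copies of the $z$-weighted mean $(\bar a,\bar b)$ of its pairs. We call these outputs *final*. The first components of all output pairs are the shares.

Step 1 preserves $\sum_pz_p(a^p,b^p)$. Step 2 does too, because the slot vectors agree within a cell, the vectors $b^p$ agree within a block, and the reserves are proportional. So we output $N$ pairs, the shares sum to $\sum_py_pS_p$, and the second components form a doubly stochastic matrix.

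By Birkhoff's theorem and the rearrangement inequality, assigning the rounded shares in sorted order yields at least
$$\sum_{\text{outputs }(a,b)}u(b)\ln v(R_a) \tag{8}$$
in every outcome, where $R_a$ is the rounding of the share $a$. It remains to bound the expectation of (8).

**Little mass survives a round.** Step 2 has $K_t$ equations besides those of the colors. Let $n_\kappa$ be the number of positive coordinates of color $\kappa$ at the vertex. Then $\sum_\kappa(n_\kappa-1)\le K_t$, where the sum is over colors of positive mass. A color with a fractional coordinate has $n_\kappa\ge2$, so at most $2K_t$ coordinates are fractional. Therefore the total mass $Z_t$ at the start of round $t$ satisfies
$$Z_T\le n,\qquad Z_t\le2K_{t+1}\quad(t<T),$$
and there are at most $2K_\tau$ final outputs.

**The cost of averaging.** Fix a round $t$ and put $\delta=2^{-t}$. Buckets and weight intervals are nested across levels. So during this round, each slot vector is supported on the bucket of its size, and each reserve is supported on small items. Likewise, $b^p$ is supported on agents in the weight interval of $u_p$. Averaging does not change the value of a reserve. It follows that
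$$|v(a^p)-L_p|\le\delta L_p,\qquad |u(b^p)-u_p|\le\delta. \tag{9}$$

Step 1 changes the value of a slot $\sigma$ by some amount $D_\sigma$, with $|D_\sigma|$ at most $\delta$ times the size of $\sigma$. A cell contributes $\sum_\sigma z_p\lambda_pD_\sigma$ to the change in $\sum_pz_p\phi_p$, where $p$ denotes the piece of $\sigma$. Within the cell we have $\sum_\sigma z_pD_\sigma=0$, and the slopes differ by at most $\delta$. So its contribution is at most $\delta\sum_\sigma z_p|D_\sigma|$ in absolute value. All cells together contribute at most $\delta^2\sum_pz_pL_p\le32\delta^2Z_t$.

Within a block, the changes of $u(b^p)$ are at most $\delta$ and have $z$-weighted sum zero. The numbers $f_p$ in the block differ by at most $\delta+2\eta$. So the blocks contribute $O(\delta^2Z_t)$ as well. Thus Step 1 changes $\sum_pz_p\phi_p$ by $O(\delta^2Z_t)$, and Step 2 preserves it.

**The cost of rounding a retired share.** Let $R$ be a rounding of $a^p$, taken after Step 1 of round $t$. The mass of $a^p$ in each bucket is an integer, namely the number of slots of $p$ in that bucket. So every group lies within one bucket or consists of small items.

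The value ranges of the groups of the first kind sum to at most $\delta L_p$. Those of the second kind telescope to at most $\delta$, where an empty choice from the last group counts as value $0$. Hence, in every outcome,
$$|v(R)-v(a^p)|\le\delta L_p+\delta. \tag{10}$$
With (9), this gives $|v(R)-L_p|\le3\delta L_p$. In particular $v(R)\ge1/2$, since $\delta\le1/8$. Now $\Phi_p$ is affine and $\mathbb E\,v(R)=v(a^p)$, so (6) yields
$$u(b^p)\,\mathbb E\ln v(R)\ge\phi_p-O(\delta^2).$$
At most $Z_t$ pairs retire in round $t$. Together they lose $O(\delta^2Z_t)$.

**The cost of the final outputs.** Put $\delta=2^{-\tau}$, and let $R$ be a rounding of a final share $\bar a$. We compare $u(\bar b)\,\mathbb E\ln v(R)$ with the $z$-weighted mean $\bar\phi$ of the numbers $\phi_p$ in its color.

Suppose first that $\tau=3$. Choose a piece $p$ of this color with probability proportional to $z_p$, and then take a rounding of $a^p$. This random multiset has mean $\bar a$, and its value is always at least $1/2$. Lemma 5 gives $\mathbb E\ln v(R)\ge-\ln2-1/e$. Since $\bar\phi=O(1)$, the loss is $O(1)$. This is $O(\delta^2)$, because $\delta=1/8$.

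Suppose instead that the coloring is $\tau$-homogeneous. Let $q$ be a remaining piece of this color with the smallest load. For every remaining piece $p$ of the color, apply (6) around both $p$ and $q$ to get
$$\phi_p=\Phi_q\big(u(b^p),v(a^p)\big)\pm O(\delta^2).$$
Taking means gives $\bar\phi=\Phi_q(u(\bar b),v(\bar a))\pm O(\delta^2)$.

The vector $\bar a$ has the same integer mass in each bucket as $S_q$. So the proof of (10) gives $|v(R)-v(\bar a)|\le\delta L_q+\delta$. By (9) and homogeneity, $(1-\delta)L_q\le v(\bar a)\le L_q+O(\delta)$. Hence $v(R)\ge1/2$ and $v(R)=L_q\pm O(\delta)$. One more application of (6) around $q$ shows that the loss is again $O(\delta^2)$.

Adding all losses, the expectation of (8) is at least $\sum_py_pu_pf_p$ minus
$$O\Big(\sum_{t=\tau}^TZ_t4^{-t}+K_\tau4^{-\tau}\Big)=O\Big(n4^{-T}+\sum_{t=\tau}^TK_t4^{-t}\Big).$$
Since $n4^{-T}\le4^{-\tau}$, the bound in the lemma follows from (7).

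**Running time.** The shift of $f$ caused by rescaling $v$ can be ignored in Step 2, because $\sum_pz_pu(b^p)$ is preserved. So all computations are rational.

Cells and blocks are nested across levels, so the mass of each one is its initial mass minus an integer. After the first round, the slot vectors and the vectors $b^p$ are averaged using only ratios of these masses. They therefore keep polynomial encoding length, and so do $v(s^p)$ and $\phi_p$. Each execution of Step 2 then adds only a polynomial to the length of the common denominator of $z$. The common direction of the reserves needs one normalization per round. The procedure thus runs in polynomial time, which completes the proof of Lemma 6. ∎

## 4 A Fixed Number of Types: Proof of Theorem 2

The constant in Theorem 1 comes from the coarsest levels. We avoid these levels by guessing how many optimal bundles have each coarse description. Guesses of this kind are standard in scheduling [AAWY98, BRVW21]. They are useful here because the bound in Lemma 6 does not depend on the number of colors.

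Let $\tau\ge3$ be a constant chosen at the end. Put $\theta=2^{-\tau}$ and $T=\tau+\lceil\log_2n\rceil$. Call the classes $r=0,\dots,\tau$ of each type *heavy*, and the other classes *light*. There are at most $k(\tau+1)$ heavy classes. The numbers $W$ of the light classes sum to at most $\theta\omega$.

Fix an optimal allocation $\mathcal O$, and delete from each bundle the items of value zero to its owner. We may assume that within each class, loads are nondecreasing in the order of the agents.

**The guesses.** For each heavy class, guess a power of two that scales its smallest load in $\mathcal O$ into $[3/2,3)$. A bundle of load at least $24$ is then a single item. Otherwise we could move its least valuable item to the poorest agent of the class. That would improve $\mathcal O$, because the function in (2) is positive on $(0,L/2]$.

Guess how many agents of the class have load at least $24$. They come last in the order, and we call them *high*. The other agents are *low*.

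The *zones* are the intervals (1) with $t=\tau$ and $\delta=\theta$, but with $h$ ranging over all integers. For an item of positive value, let $\hat v_j$ be the left endpoint of its zone, rounded down to a multiple of $\theta/m$. Every bundle satisfies
$$\hat v(S)\le v(S)\le(1+\theta)\big(\hat v(S)+\theta\big). \tag{11}$$
For a low agent $i$, the *color* of $(i,S)$ consists of

- the integer $\lfloor u_i/\theta\rfloor$,
- the integer $\lfloor\hat v(S)/\theta\rfloor$, and
- the number of items of $S$ in each zone contained in $[\theta^2,64)$.

The number of colors that bundles of load below $24$ can have depends only on $\tau$. For each of these colors, guess how many low agents of the class have it in $\mathcal O$. For fixed $k$ and $\tau$, there are polynomially many guesses in total.

**The LP.** In the bundle LP, restrict the high agents of heavy classes to single items. Restrict the low agents to colors with a positive guessed count, and require each color to have exactly that mass. Lemma 4 still holds: its dynamic program now also records $\hat v(S)$ and the zone counts.

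Solve this LP, and treat the light classes as in Section 2. In a heavy class, give each high agent the mean of its singletons. Apply Lemma 6 to the low agents, using the colors above. We discard a guess if the LP is infeasible or the hypotheses of the lemma fail, and we return the best allocation over all guesses.

**The analysis.** Consider the correct guess. The allocation $\mathcal O$ is feasible, so the LP has value at least $\ln\mathrm{opt}-\eta$, where $\mathrm{opt}$ is the optimal weighted Nash Social Welfare. The new constraints do not involve the light classes, so (5) holds for them. They lose $O(\theta\omega)$ in total.

Fix a heavy class. Every piece of a low agent has a *model*: a pair $(i,S)$ of $\mathcal O$ with the same color. By (11), its load lies in $[1,32]$, and the coloring is $\tau$-homogeneous. The weight, load and slope of a piece are within $O(\theta)$ of those of its model.

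**Lemma 9.** *For these pieces, $V_t=O(\tau)$ if $\tau\le t\le2\tau$, and $V_t=O(t2^\tau)$ if $t>2\tau$, for all levels $t\le T$.*

*Proof.* Exchanging two items of the same zone changes no color. So (4) holds for items in the same zone whose values differ by at least $2\sqrt\eta$. By (3), the level-$t$ buckets inside a zone $Y$ contribute at most $2\operatorname{osc}J(Y)$ to $V_t$.

Define $J^*(Y)$ in the same way as $J(Y)$, but from the bundles of the low agents in $\mathcal O$. Since $\mathcal O$ is optimal, the proof of (4) applies to any two of their items with $v_j<v_{j'}$. Hence $\sum_Y\operatorname{osc}J^*(Y)=O(1)$.

Suppose a piece has an item in a zone $Y\subseteq[\theta^2,64)$. Then its model has one too. So every element of $J(Y)$ is within $O(\theta)$ of an element of $J^*(Y)$. There are $O(\tau/\theta)$ such zones, and together they contribute $O(\tau)$. Zones below $\theta^2$ contain level-$t$ buckets only if $t>2\tau$. At most $t2^\tau$ of them do, and each contributes $O(1)$.

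It remains to treat the weight intervals. Exchanging entire bundles between low agents with the same $\lfloor u_i/\theta\rfloor$ preserves the mass of every color. For pieces of such agents, $u_p<u_q$ therefore implies $f_p\le f_q$, and so $L_p\le L_q+100\eta$. By (3), the level-$t$ weight intervals contribute at most $O(1)+2\sum_U\operatorname{osc}\Lambda(U)$, where $U$ ranges over the level-$\tau$ weight intervals.

The corresponding sum for $\mathcal O$ is at most $24$, because its loads are sorted. Passing to the models changes each of the at most $1/\theta$ terms by $O(\theta)$. So the weight intervals contribute $O(1)$. ∎

By Lemmas 6 and 9, the low agents of the class lose $W$ times
$$O\Big(\sum_{t\ge\tau}t2^{-t}+2^\tau\sum_{t>2\tau}t2^{-t}\Big)=O(\tau2^{-\tau}).$$
The high agents lose only the error in $f$. We sum over all classes, using $\eta\le\theta\omega$ and $\omega\le kw_{\max}$. The logarithm of the welfare obtained is at least
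$$\ln\mathrm{opt}-O(k\tau2^{-\tau})\,w_{\max}.$$
Taking $\tau$ large enough in terms of $k$ and $\epsilon$ proves Theorem 2. ∎

## 5 Lower Bounds: Proof of Theorem 3

For part (a), we use the encoding of edge coloring into bin packing from [CDDIR15]. Number the vertices of the Petersen graph $0,\dots,9$. For each edge $\{a,b\}$, create an item of value $4^a+4^b$, and take three agents with this valuation. The total value is $3B$, where $B=\sum_{a=0}^94^a$.

The base-4 digits of the value of an edge set are its vertex degrees. So a set has value $B$ exactly when it is a perfect matching. The Petersen graph has six perfect matchings, and they cover every edge twice. Giving each agent each matching with mass $1/6$ is therefore feasible for (Conf-LP), and every bundle used has value $B$.

The graph is not 3-edge-colorable. By the AM–GM inequality and integrality, every allocation thus has Nash product at most $B^3-1=e^{-c_0}B^3$, for a constant $c_0>0$.

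Take $q=\min\{k,\lfloor n/3\rfloor\}\ge k/5$ copies of this instance, where agents value only the items of their own copy. Add the remaining $n-3q$ agents to the first type. Also add $n-3q$ extra items, each worth $3B$ to that type and nothing to the others. The LP can give one extra item to each added agent.

In an optimal allocation, at least three agents of the first type hold no extra item, so one of them has value at most $B$. If an extra item shared its bundle with another item, moving that other item to this agent would increase the product. So every extra item is alone in its bundle, and each copy loses a factor of at least $e^{c_0}$ in the product. The optimum is at most $e^{\mathrm{lp}-c_0q/n}$, which proves (a) for every $c\le c_0/5$.

For part (b), let $\rho>1$ be a constant such that the unweighted problem is NP-hard to approximate within $\rho$ [Lee17]. Given an instance with $n_0$ agents, put $n=(n_0+1)^{\lceil1/\alpha\rceil}$. Add $n-n_0$ new agents and $n-n_0$ new items. The new agents value each new item at $1$ and each old item at $0$, and the old agents value the new items at $0$. The number of types satisfies $k\le n_0+1\le n^\alpha$.

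The product of the values of the new agents is at most $1$, with equality when each gets one new item. So an $e^{ck/n}$-approximation for the new instance approximates the original Nash product within $e^{ck}\le e^{2cn_0}$. This is an $e^{2c}$-approximation for the original instance. Taking $c=\min\{c_0/5,\ (\ln\rho)/2\}$ proves both parts. ∎
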